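# A Short Consistency Proof for Probabilistic Regression Trees, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Alkhoury et al. (2020) introduced Probabilistic Regression (PR) trees and stated that their mean squared error tends to zero. We give a short consistency proof that uses no Sobolev estimates or covering numbers. It covers every input distribution on the unit cube, every square-integrable regression function and every smoothing density, and it allows more leaves. The prediction converges in probability, and its truncation converges in mean square. Truncation cannot be dropped, although the published statement drops it. Read literally, that statement is vacuous for the published algorithm. Under either natural repair of its hypothesis it is false, even with Gaussian smoothing and a zero regression function.

## 1 Introduction

A PR tree [1] partitions the input space, smooths the indicator of each leaf with a fixed density, and fits the leaf weights by least squares. Theorem 1 of [1] asserts consistency in mean square when the leaves shrink and their number $K_n$ satisfies $K_n(\log n)^9/n\to0$. Nearly all of its long proof concerns a truncated estimator [1, Theorem C.2]. A brief last step removes the truncation.

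This note makes three contributions: (1) it replaces everything before that last step by a duality argument and two bounds on a finite maximum, under weaker assumptions; (2) it obtains, from the same argument, convergence in probability of the untruncated tree; (3) it shows that the last step cannot be repaired. Our theorem therefore differs from the printed one in one respect: the mean square conclusion is for the truncated tree. By (3), a change of this kind is forced.

Section 2 reviews earlier work. Section 3 defines the estimator and states the consistency results. Section 4 examines the untruncated statement, and Section 5 concludes. Complete proofs follow in the Supplementary Material. They use no result of [1].

## 2 Related Work

The only earlier proof we know is that of [1]; the follow-up paper [2] restates the theorem and refers back to it. That proof approximates the regression function by band-limited functions, deconvolves them, and controls the discretization through fractional Sobolev estimates. It then invokes the covering number bounds, uniform deviation inequality and error decomposition of Györfi et al. [7].

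Our ingredients are classical. Proving density through the Fourier transform of an annihilating measure is the method of Cybenko [6] and Hornik [8]. Its positive definite variant is familiar from universal kernels [10]. Bounding the error at the sample points first, and then at a new point, follows [7, Chapter 11]; see [11] for a sharper analysis of truncated least squares. Those results do not let the responses select the linear space, as they do in a tree. For the passage to a new point we use the ghost sample and the reduction to level sets of Vapnik and Chervonenkis [12], with a class depending symmetrically on both samples as in [3]. We combine these with an offset in the spirit of [9] and a count of sign patterns in the tradition of Schläfli and Cover [5].

The instability of untruncated least squares is also well known. Our first counterexample is inspired by one for piecewise linear fits, which we recall from [7, Chapter 10] as due to Devroye. Our second adapts the instability of polynomial fits of degree much larger than $\sqrt n$ [4, 13]. We have not seen the consequence for PR trees noted before.

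## 3 Probabilistic Regression Trees

Let $X$ have law $\mu$ on $[0,1]^p$, and let
$$Y=f(X)+\varepsilon,$$
where $\varepsilon\sim\mathcal N(0,\tilde\sigma^2)$ is independent of $X$ and $\tilde\sigma>0$. We assume only that $f\in L^2(\mu)$. Without this, every bounded predictor has infinite risk.

Fix a probability density $\phi$ on $\mathbb R^p$ and $\sigma\in(0,\infty)^p$. Put $\phi_\sigma(u)=\phi(u_1/\sigma_1,\dots,u_p/\sigma_p)/\prod_j\sigma_j$ and, for bounded measurable $h$,
$$Sh(x)=\int h(u)\,\phi_\sigma(u-x)\,du .$$
Then $\|Sh\|_\infty\le\|h\|_\infty$. The membership function of a region $R$ in [1] is $\Psi(\cdot\,;R,\sigma)=S\mathbf 1_R$. The PR trees on a partition $\pi$ of $\mathbb R^p$ thus form the space
$$V_\pi=\operatorname{span}\{S\mathbf 1_R:R\in\pi\}.$$

**Parameter estimation.** The data $(X_i,Y_i)_{i\le n}$ are i.i.d. copies of $(X,Y)$, independent of it. A measurable rule builds from them a partition $\pi_n$ of $\mathbb R^p$ by successive axis-parallel splits. It has at most $K_n\le n$ regions. Each threshold is either

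- the midpoint of two observed values of the coordinate being split, as in [1], or
- an element of a deterministic set $G_n$ with $|G_n|\le n^2$.

The second option covers all deterministic trees. The estimator $\hat T_n$ is any measurable choice of minimizer of $\sum_i(Y_i-v(X_i))^2$ over $v\in V_{\pi_n}$. No invertibility is assumed.

For a box $Q$, let $\Delta_n(Q)=\max_{R\in\pi_n}\operatorname{diam}(R\cap Q)$, with $\operatorname{diam}\emptyset=0$. We say that *the regions shrink* if one of the following holds, where $\mathcal F$ denotes the Fourier transform.

- **(S1)** $\Delta_n([-M,M]^p)\to0$ in probability for every $M>0$.
- **(S2)** $\Delta_n([0,1]^p)\to0$ in probability, $\phi$ is continuous, and $\mathcal F\phi$ is nonnegative and integrable.

Condition (S1) is the hypothesis of [1], whose proof lets $M\to\infty$. Condition (S2) asks for small regions only in the unit cube. It allows products of Gaussian, Laplace or Student densities.

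**Illustration.** Let $p=1$, let $\phi$ be Gaussian, and let $\mu$ be atomless with support $[0,1]$. Run the greedy algorithm of [1] with minimum leaf size $m=\lfloor\sqrt n\rfloor$ until no split is possible. Every leaf then holds between $m$ and $2m-1$ observations, so there are at most $2\sqrt n$ leaves. By the Glivenko–Cantelli theorem, their largest $\mu$-measure tends to $0$ almost surely. Since $\mu$ has full support, (S2) holds.

**Consistency.** Write $\|g\|_n^2=\frac1n\sum_{i\le n}g(X_i)^2$, and set
$$a_n=\mathbb E\min_{v\in V_{\pi_n}}\|v-f\|_n^2,\qquad L_n=K_n\log(45pn^4).$$
The first proposition treats the approximation error and the second the estimation error.

**Proposition 1.** *If the regions shrink, then $a_n\to0$.*

**Proposition 2.** *For every $n$ and every $b>0$,*
$$\mathbb E\min\{|\hat T_n(X)-f(X)|^2,\;b^2\}\le 2a_n+(8\tilde\sigma^2+3b^2)\frac{L_n}{n}.$$

Let $\mathcal T_\beta y=\max(-\beta,\min(y,\beta))$ denote truncation at level $\beta$.

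**Theorem 1.** *Suppose that the regions shrink.*

*(i) If $K_n\log n/n\to0$, then $\hat T_n(X)-\mathbb E(Y|X)\to0$ in probability.*

*(ii) If $\beta_n\to\infty$ and $\beta_n^2K_n\log n/n\to0$, then*
$$\lim_{n\to\infty}\mathbb E\,|\mathcal T_{\beta_n}\hat T_n(X)-\mathbb E(Y|X)|^2=0 .$$

For the level $\beta_n=\|f\|_\infty+\tilde\sigma\sqrt2(\log n)^2$ used in [1], part (ii) needs only $K_n(\log n)^5/n\to0$. It therefore contains [1, Theorem C.2]. The assumption $f\in H^s$ is gone. Under (S1), so are the smoothness, decay and Fourier support assumptions on $\phi$.

## 4 The Untruncated Statement

Theorem 1 of [1] assumes (S1), $K_n\to\infty$, $K_n(\log n)^9/n\to0$, and the regularity of $f$ and $\phi$ just mentioned. It concludes that
$$\mathbb E\,|\hat T_n(X)-f(X)|^2\to0. \tag{1}$$

**The literal reading.** The algorithm of [1] splits at midpoints of observations, so its thresholds lie in $[0,1]$. One region therefore contains $(-\infty,0)^p$, and $\Delta_n([-M,M]^p)\ge M$ for all $n$ and $M$. The diameter hypothesis never holds, and for this algorithm the printed theorem is vacuously true.

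**Two repairs.** One can require small regions only inside $[0,1]^p$, or one can keep (S1) and allow thresholds outside $[0,1]$. Our Theorem 1 covers these repairs through (S2) and (S1) respectively. Conclusion (1) fails for both.

**Theorem 2.** *Let $p=1$, $f=0$ and $\sigma=\tilde\sigma=1$, and let $\phi$ be the standard Gaussian density.*

*(a) Let $\mu([0,t])=1/\log(e/t)$ for $0<t\le1$. For every $n\ge2$ and every rule that almost surely makes at least one split, $\mathbb E\,\hat T_n(X)^2=\infty$.*

*(b) Let $\mu$ be uniform. There are deterministic partitions with $\lceil n^{3/4}\rceil+2$ regions that satisfy (S1) and for which $\mathbb E\,\hat T_n(X)^2\to\infty$.*

Part (a) applies to the greedy tree of the illustration, whose regions do shrink in $[0,1]$. Part (b) meets every condition of [1] on $f$, $\phi$, $K_n$ and the diameters.

The faulty step is in [1, Section C.4.3], which treats $|\hat T_n|$ as bounded by $\|f\|_\infty+\max_i|\varepsilon_i|$. That bound holds for ordinary trees, whose predictions are averages of responses. It fails for least squares with overlapping basis functions.

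**The role of $M$.** The words "Set $M>0$" in [1] might suggest that a single $M$ suffices. For the densities in (S2), any one $M\ge1$ does. For general $\phi$ it does not, even with truncation. Take $p=\sigma=1$, thresholds in $[-M,M]$, and a smooth $\phi$ supported in $[M+1,M+2]$. Then $\mathcal F\phi$ is analytic and has full support, yet every PR tree is constant on $[0,1]$.

## 5 Conclusion

PR trees are consistent because smoothed functions are dense in $L^2(\mu)$ and because trees produce few sign patterns on a finite sample. These two facts give convergence in probability, and convergence in mean square after truncation. Without truncation, rare samples can make the mean squared error infinite.

# Supplementary Material

Section A proves consistency. Section B, which is independent of it, proves the counterexamples.

## A Consistency of probabilistic regression trees

### A.1 Two elementary facts

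**(F1)** *If $\lambda>0$ and $\mathbb Ee^{\lambda W_j}\le B$ for $j=1,\dots,N$, then $\mathbb E\max_jW_j\le\lambda^{-1}\log(NB)$.*

Indeed, Jensen's inequality gives $\exp(\lambda\,\mathbb E\max_jW_j)\le\sum_j\mathbb Ee^{\lambda W_j}$.

**(F2)** *A list of $m$ affine functions on $\mathbb R^K$ takes at most $(2m+1)^K$ sign patterns in $\{-,0,+\}^m$.*

This is clear if $m=0$ or $K=0$, and we argue by induction. The patterns of the first $m-1$ functions partition $\mathbb R^K$ into convex sets. The last function subdivides none of them if it is constant. Otherwise it subdivides only those meeting its zero hyperplane, each into at most three parts. The total is at most $(2m-1)^K+2(2m-1)^{K-1}\le(2m+1)^K$.

### A.2 Proof of Proposition 1: approximation error

Let $D=\mathbb R^p$ under (S1) and $D=(0,1)^p$ under (S2). Let $C_c(D)$ be the space of continuous functions on $\mathbb R^p$ with compact support in $D$.

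**Step 1: $\{Sh:h\in C_c(D)\}$ is dense in $L^2(\mu)$.** Let $g\in L^2(\mu)$ be orthogonal to this subspace, and let $\nu$ be the finite signed measure $g\,d\mu$. By Fubini's theorem,
$$0=\int Sh\,d\nu=\int h(u)\,(\phi_\sigma*\nu)(u)\,du\qquad\text{for all }h\in C_c(D).$$
Hence $\phi_\sigma*\nu=0$ almost everywhere on $D$.

Under (S1), this gives $\mathcal F\phi_\sigma\cdot\mathcal F\nu=0$. Under (S2), $\phi_\sigma$ is bounded and continuous, so $\phi_\sigma*\nu$ is continuous and vanishes on all of $[0,1]^p$. Fourier inversion then yields
$$0=\int(\phi_\sigma*\nu)\,d\nu=(2\pi)^{-p}\int\mathcal F\phi_\sigma\,|\mathcal F\nu|^2,$$
and again $\mathcal F\phi_\sigma\cdot\mathcal F\nu=0$.

Since $\mathcal F\phi_\sigma$ is continuous and equals $1$ at the origin, $\mathcal F\nu$ vanishes near the origin. It is analytic because $\nu$ has compact support, so it vanishes everywhere. Thus $\nu=0$ and $g=0$.

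**Step 2: discretization.** Fix $h\in C_c(D)$, with modulus of continuity $\omega$. Choose a closed box $Q$ that contains the support of $h$ in its interior and has $\Delta_n(Q)\to0$ in probability.

The oscillation of $h$ on each region is at most $\omega(\Delta_n(Q))$. To see this, note that a region meeting both $Q$ and its complement contains, by convexity, a point of $\partial Q$, where $h=0$. So for every region $R$, either $h(R)=h(R\cap Q)$ or $h=0$ on $R$.

Put $h_n=\sum_{R\in\pi_n}(\inf_Rh)\mathbf 1_R$. Then $Sh_n\in V_{\pi_n}$ and $\|Sh_n-Sh\|_\infty\le\omega(\Delta_n(Q))$, so
$$a_n\le2\,\mathbb E\,\omega(\Delta_n(Q))^2+2\|Sh-f\|_{L^2(\mu)}^2 .$$
The first term tends to $0$ by bounded convergence. The second can be made arbitrarily small by Step 1. ∎

### A.3 Proof of Proposition 2: estimation error

Write $K=K_n$, and draw further independent inputs $X_{n+1},\dots,X_{2n}$ from $\mu$. Let $\mathcal P$ be the set of tree partitions with at most $K$ regions whose thresholds lie in $G_n$ or are midpoints formed from $X_1,\dots,X_{2n}$. This set contains $\pi_n$. It depends neither on the noise nor on the order of the $2n$ inputs.

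A member of $\mathcal P$ is built in $K-1$ steps. Each step either does nothing or selects one of fewer than $n$ regions, one of $p$ coordinates and one of at most $5n^2$ thresholds. Hence $|\mathcal P|\le(5pn^3)^K$.

**Step 1: the error at the sample points.** Condition on the $2n$ inputs. Let $\Pi_\pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{(v(X_i))_{i\le n}:v\in V_\pi\}$, and let $\mathbf f=(f(X_i))_{i\le n}$ and $\boldsymbol\varepsilon=(\varepsilon_i)_{i\le n}$. The fitted values are $\Pi_{\pi_n}(\mathbf f+\boldsymbol\varepsilon)$, so Pythagoras' theorem gives
$$\|\hat T_n-f\|_n^2=\min_{v\in V_{\pi_n}}\|v-f\|_n^2+\tfrac1n|\Pi_{\pi_n}\boldsymbol\varepsilon|^2 .$$
For each fixed $\pi\in\mathcal P$, the variable $|\Pi_\pi\boldsymbol\varepsilon|^2/\tilde\sigma^2$ is chi-squared with at most $K$ degrees of freedom. Therefore $\mathbb E\exp(|\Pi_\pi\boldsymbol\varepsilon|^2/(4\tilde\sigma^2))\le2^{K/2}$. Bound the last term by its maximum over $\mathcal P$ and apply (F1). Since $\log(2^{K/2}|\mathcal P|)\le L_n$, averaging over the inputs gives
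$$\mathbb E\|\hat T_n-f\|_n^2\le a_n+4\tilde\sigma^2L_n/n. \tag{2}$$

**Step 2: the error at a new point.** Fix $t>0$. Let $\mathcal B\subset\{0,1\}^{2n}$ consist of the vectors
$$\big(\mathbf 1\{|v(X_i)-f(X_i)|^2>t\}\big)_{i\le2n},\qquad\pi\in\mathcal P,\ v\in V_\pi .$$
For a given $\pi$, such a vector is determined by the signs of the $4n$ quantities $v(X_i)-f(X_i)\pm\sqrt t$. These are affine in the leaf weights. By (F2), $|\mathcal B|\le|\mathcal P|(9n)^K\le e^{L_n}$. We claim that
$$\mathbb E\max_{z\in\mathcal B}\sum_{i\le n}(z_{n+i}-2z_i)\le3L_n. \tag{3}$$

Exchange each pair $X_i,X_{n+i}$ according to an independent fair coin. This preserves $\mathcal P$ and the law of the inputs, and it exchanges the corresponding coordinates in $\mathcal B$. So the left side of (3) equals $\mathbb E\max_{z\in\mathcal B}\sum_iW_i(z)$, where $W_i(z)$ is $z_{n+i}-2z_i$ or $z_i-2z_{n+i}$ according to the $i$th coin.

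Condition on the inputs and fix $z$. The $W_i(z)$ are independent, and $\mathbb Ee^{W_i(z)/3}$ is one of
$$1,\qquad e^{-1/3},\qquad\tfrac12(e^{1/3}+e^{-2/3})<0.96 .$$
Thus $\mathbb E\exp(\frac13\sum_iW_i(z))\le1$, and (F1) proves (3).

The vector produced by $v=\hat T_n$ belongs to $\mathcal B$, and $X_{n+1},\dots,X_{2n}$ are independent of $\hat T_n$. Dividing (3) by $n$ therefore gives
$$\mathbb P\big(|\hat T_n(X)-f(X)|^2>t\big)\le\frac2n\sum_{i\le n}\mathbb P\big(|\hat T_n(X_i)-f(X_i)|^2>t\big)+\frac{3L_n}n .$$
Integrating over $t\in(0,b^2)$ yields
$$\mathbb E\min\{|\hat T_n(X)-f(X)|^2,b^2\}\le2\,\mathbb E\|\hat T_n-f\|_n^2+3b^2L_n/n,$$
and (2) completes the proof. ∎

### A.4 Proof of Theorem 1

Part (i) follows from Propositions 1 and 2 with $b=1$. For part (ii), truncation is 1-Lipschitz with values in $[-\beta_n,\beta_n]$, so
$$|\mathcal T_{\beta_n}\hat T_n-f|\le\min\{|\hat T_n-f|,\,2\beta_n\}+|\mathcal T_{\beta_n}f-f| .$$
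Evaluated at $X$, both terms tend to $0$ in mean square: the first by Propositions 1 and 2 with $b=2\beta_n$, and the second by dominated convergence. ∎

## B Proof of Theorem 2

Let $\Phi$ be the standard Gaussian distribution function. If $\pi$ has thresholds $s_k$, then $V_\pi$ is spanned by $1$ and the functions $\Phi(\cdot-s_k)$. Equivalently, it consists of the functions
$$v(x)=v(0)+\int_0^xe^{-u^2/2}w(u)\,du, \tag{4}$$
where $v(0)$ is arbitrary and $w$ is a linear combination of the $e^{s_ku}$. In both parts the inputs are almost surely distinct.

### B.1 Infinite risk for every splitting rule

**Step 1: a large slope forces a large norm.** Fix $n$ and put $d=K_n-1$. All possible thresholds lie in a deterministic compact interval $J$. The function $w$ in (4) solves
$$\prod_{k=1}^d\Big(\frac{\mathrm d}{\mathrm du}-s_k\Big)w=0$$
for some $s\in J^d$, where we repeat a threshold if there are fewer than $d$.

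Parametrize all functions (4) arising from solutions of these equations by $s$ and $z=(v(0),w(0),\dots,w^{(d-1)}(0))$. The map $(s,z)\mapsto v\in C^1([0,1])$ is continuous, it is linear in $z$, and $v\ne0$ whenever $z\ne0$. Since $\mu$ has full support, compactness of $J^d\times\{|z|=1\}$ gives a deterministic constant $C$ such that
$$\max_{[0,1]}|v'|\le C\|v\|_{L^2(\mu)}\qquad\text{for all }v\in V_{\pi_n}. \tag{5}$$

**Step 2: clustered inputs force a large slope.** Relabel the data so that $X_1<\dots<X_n$. The responses are pure noise. Hence the event $A=\{Y_{i+1}\ge Y_i+1\text{ for all }i<n\}$ is independent of the inputs and has probability $c>0$.

Let $s_1$ be a threshold of $\pi_n$ and put $g_i=\Phi(X_i-s_1)$. The residuals $r_i=Y_i-\hat T_n(X_i)$ satisfy the normal equations $\sum_ir_i=\sum_ir_ig_i=0$. Consequently
$$\sum_{i<j}(r_j-r_i)(g_j-g_i)=0 .$$
The $g_i$ increase strictly, so $r_j\le r_i$ for some $i<j$. On $A$, this gives $\hat T_n(X_j)-\hat T_n(X_i)\ge Y_j-Y_i\ge1$. If moreover all inputs lie in $[0,t]$, then $\max_{[0,1]}|\hat T_n'|\ge1/t$. By (5),
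$$\mathbb E\,\hat T_n(X)^2\ge\frac{c}{C^2\,t^2\,(\log(e/t))^n}\qquad\text{for every }t\in(0,1].$$
Letting $t\to0$ proves (a). ∎

### B.2 Divergent risk for uniform inputs

Let $n$ be large, $d=\lceil n^{3/4}\rceil$ and $\delta=2(\log n)/d$. Take the thresholds $s_k=-\log n+k\delta$ for $0\le k\le d$. There are $d+2\le n$ regions, and (S1) holds. In (4) we now have $w(u)=n^{-u}q(e^{\delta u})$, where $q$ is any polynomial of degree at most $d$.

**Step 1: a lower bound on the variance.** By Rolle's theorem, a nonzero $v\in V_{\pi_n}$ has at most $d+1$ zeros. Let $\psi(x)=(S\mathbf 1_R(x))_{R\in\pi_n}$. The matrix $P$ with rows $\psi(X_i)^\top$ then has full column rank almost surely. The least squares variance formula and the Cauchy–Schwarz inequality give, for every nonzero $v\in V_{\pi_n}$,
$$\mathbb E[\hat T_n(x)^2\mid X_1,\dots,X_n]=\psi(x)^\top(P^\top P)^{-1}\psi(x)\ge\frac{v(x)^2}{\sum_iv(X_i)^2}. \tag{6}$$

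**Step 2: a function that is large only near $1$.** Let $\ell(u)$ be the affine function of $e^{\delta u}$ with $\ell(0)=-1$ and $\ell(1-3/n)=1$. It is increasing and convex, so $\ell\ge1+2/n$ on $[1-2/n,1]$.

The Chebyshev polynomial $C_d$ satisfies $|C_d|\le1$ on $[-1,1]$, and $C_d(y)\ge\frac12(y+\sqrt{y^2-1})^d$ for $y\ge1$. Define $v\in V_{\pi_n}$ by
$$v(x)=\int_0^xe^{-u^2/2}\,n^{-u}\,C_d(\ell(u))\,du .$$
On $[0,1]$ the weight $e^{-u^2/2}n^{-u}$ lies between $1/(2n)$ and $1$. Therefore $|v|\le1$ on $[0,1-3/n]$, while on $[1-1/n,1]$,
$$v\ge B_n:=\frac{(1+2/\sqrt n)^d}{4n^2}-1 .$$
Since $d\ge n^{3/4}$, the number $B_n$ grows faster than every power of $n$.

With probability $(1-3/n)^n\to e^{-3}$, all inputs lie in $[0,1-3/n]$, and then $\sum_iv(X_i)^2\le n$. Integrating (6) over this event and over $x\in[1-1/n,1]$ gives
$$\mathbb E\,\hat T_n(X)^2\ge(1-3/n)^n\,\frac{B_n^2}{n^2}\longrightarrow\infty,$$
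which proves (b). ∎
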